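# Budget Optimization with Carryover Effects and Unresponsive Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad can change what a user searches for next. Archak, Mirrokni and Muthukrishnan showed how to spend a budget optimally when all users follow one Markov model with positive carryover. Much real spending, however, goes to users whom ads do not influence and whom the advertiser cannot recognize. With such users present, the standard linear program for constrained Markov decision processes no longer applies.

We study one responsive Markov segment mixed with arbitrary unresponsive traffic. The model is known and the budget holds in expectation. The advertiser may randomize between campaigns, but a campaign sees only the current keyword. Under positive carryover, we solve the problem exactly in polynomial time: one nested chain of campaigns serves all budgets, and mixing two neighbors in the chain is optimal. We then allow ads to end a search by converting the user early, which makes keywords both complements and substitutes. For on/off advertising in this model, we obtain a (1−ε)/4 fraction of the optimal gain in conversions, regardless of the length of user journeys, and we show that no polynomial-time approximation scheme exists unless P = NP. Finally, a second responsive segment makes the problem NP-hard to approximate within $n^{1-\delta}$ on $n$ keywords, even under positive carryover.

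**Keywords:** budget optimization, online advertising, carryover, hidden user segments, supermodularity, approximation algorithms

## 1. INTRODUCTION

The value of a keyword depends on which other keywords an advertiser buys. An ad on a generic query may produce no sale, yet prompt a later search that does. Archak, Mirrokni and Muthukrishnan [2] modeled this *carryover* by a constrained Markov decision process (MDP). They proved that a greedy algorithm is optimal when advertising only increases transition probabilities, other than the probability of leaving.

Their population is homogeneous. Charikar et al. [6] had earlier studied a mixed population, in which a targeted user converts as soon as an ad is shown. The authors of [2] point out this difference between the two models. Each model omits something important. In the eBay experiments of Blake, Nosko and Tadelis [4], new and infrequent users responded to search ads, while most of the expense came from frequent users who did not. We study carryover and unresponsive users together.

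**EXAMPLE 1.** A retailer can advertise on a product name and on its own name. New shoppers discover the retailer through the first ad and may later buy through the second. Regular customers search for both terms and click the ads, but would have bought anyway. A keyword bid reaches both groups. The two ads are complements, because the first supplies the audience for the second. They can also be substitutes, because a shopper who buys after the first ad has no use for the second. □

Once the user's type is hidden, the problem becomes that of finding memoryless policies in a partially observed process, which is intractable in general [14, 16]. We show how far carryover structure overcomes this.

- *(Exact Algorithm)* Suppose there is one responsive segment with positive carryover, any number of ordered advertising levels, and arbitrary unresponsive traffic. We compute in polynomial time a nested chain of deterministic campaigns. For every expected budget, a lottery between two neighbors in the chain is optimal. When traffic is stationary, no periodic schedule does better (Theorem 1).
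- *(Approximation)* For on/off advertising, we also allow ads to remove traffic from keywords, provided that the removed users convert. This covers the response models of both [2] and [6]. With one responsive segment and arbitrary unresponsive traffic, we obtain a (1−ε)/4 fraction of the optimal gain in conversions in polynomial time (Theorem 2).
- *(Limits)* The latter problem has no polynomial-time approximation scheme unless P = NP. If ads may divert users between keywords, a constant approximation would give one for Densest $k$-Subgraph. Two responsive segments make the problem NP-hard to approximate within $n^{1-\delta}$ (Theorem 3).

The exact algorithm starts from a remark in [2] that the Lagrangian is not supermodular. We show that it becomes supermodular when advertising levels are treated as *permissions* that need not be used. The approximation rests on a concave relaxation that treats complements without loss and truncates substitutes. One sweep both evaluates this relaxation and rounds it, and the rounding loss does not compound along a user's journey.

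## 2. RELATED WORK

The closest papers are [2] and [6]. Theorem 1 extends the nested structure found in [2]. Without unresponsive users, the greedy algorithm of [2] is faster than ours. Charikar et al. study both static and path-dependent targeting. When ads only absorb users, the conversion probability is submodular, as in the tagging problem of Rosenfeld and Globerson [19]. We do not improve the guarantees known for these purely submodular cases. We know of no earlier exact or constant-factor algorithm for the combined models.

Randomizing between two campaigns is familiar from budget optimization without carryover [8, 9]. Mixtures of MDPs with a hidden type are studied as multi-model MDPs, where optimization is NP-hard in general [21].

Several techniques are borrowed. Nested solutions come from the lattice method of Topkis [22], and we search over prices as Eisner and Severance do [7]. Atamtürk and Gómez [3] obtained submodularity by optimizing over the permitted coordinates of a quadratic with a symmetric M-matrix. Our Lemma 1 has a similar flavor, but concerns a nonsymmetric Bellman equation. Our relaxation reduces to the Lovász extension [15] when there are no early conversions, and its truncation is a McCormick bound on a product [18].

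## 3. MODEL AND PROBLEM

There is a set $X$ of $n$ keywords, and advertising levels $0,\dots,k$. Level $a$ at keyword $x$ costs $d_a(x)$ per search, where $0=d_0\le d_1\le\dots\le d_k$.

A *responsive* user starts at a keyword drawn from a distribution $\beta$, written as a row vector. After seeing level $a$ at $x$, the user moves to $y$ with probability $P_a(x,y)$, converts with probability $r_a(x)$, and otherwise leaves. Conversion ends the journey. As in [2], journeys end with probability one under every policy.

*Unresponsive* users behave arbitrarily, but independently of advertising. They make $\nu(x)\ge0$ expected searches at $x$ per responsive user.

**DEFINITION 1.** A *campaign* $p$ assigns to each keyword a distribution over levels, sampled afresh at every search. Let $P_p,r_p,d_p$ be the corresponding averages. Let $h=(I-P_0)^{-1}r_0$ be the conversion probabilities without advertising. The *lift* and *cost* of $p$ are

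$$R(p)=\beta(I-P_p)^{-1}r_p-\beta h,\qquad D(p)=\beta(I-P_p)^{-1}d_p+\nu\cdot d_p .$$

A *lottery* is a finitely supported distribution over campaigns. Its lift and cost are expectations. □

A lottery can be run by splitting the market into regions, so it needs no record of individual users. For a budget $V$, the problem is

$$\mathrm{OPT}(V)=\sup\{R(\sigma):\ \sigma\text{ is a lottery},\ D(\sigma)\le V\}.$$

We identify deterministic campaigns with vectors $\ell\in\{0,\dots,k\}^X$.

**EXAMPLE 2.** A responsive user starts at $x$. An ad at $x$ sends the user to $y$, and an ad at $y$ produces a conversion. Without an ad, the user leaves. Ads cost 1, $\nu(x)=\nu(y)=4$, and $V=5$. Advertising with probabilities $a$ and $b$ gives lift $ab$ at cost $5a+4b+ab$, so every affordable campaign has lift below $0.28$. A fair lottery between both ads and neither has lift $1/2$ and cost 5. Thus lotteries matter here, although they give no advantage when $\nu=0$. □

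**Two classes of responses.**

- *Positive carryover* [2]: $P_a$ and $r_a$ are entrywise nondecreasing in $a$.
- *No diversion*, defined for $k=1$: for every $x$,
$$r_1(x)-r_0(x)\ \ge\ \sum_y\big(P_0(x,y)-P_1(x,y)\big)^+ .$$

The second condition says that any traffic an ad removes from keywords is matched by additional conversions. For $k=1$ it includes positive carryover, and it includes ads that convert with certainty.

## 4. CLASSIC RESULTS

Vector inequalities, products and positive parts are coordinatewise.

**Fact 1.** Let $Q\ge0$ have spectral radius below 1. Suppose $G$ is order preserving and $|G(w)-G(w')|\le Q|w-w'|$. Then iteration of $G$ converges to its unique fixed point $w^*$. Moreover, $w\le G(w)$ implies $w\le w^*$, and $w\ge G(w)$ implies $w\ge w^*$. The same holds when each coordinate is a bounded function and $|\cdot|$ is its supremum norm.

**Fact 2.** For a price $\lambda\ge0$, put $L(p,\lambda)=R(p)-\lambda D(p)$. Then

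$$\mathrm{OPT}(V)\le\sup_pL(p,\lambda)+\lambda V .$$

**Fact 3.** Suppose $0\le M_0\le\dots\le M_k\le Q$, with $Q$ as in Fact 1. For arbitrary vectors $b_a$, the equation

$$w(x)=\max_{a\le\ell(x)}\{b_a(x)+(M_aw)(x)\}$$

can be solved with at most $nk+1$ linear solves. Indeed, run policy iteration from level 0, always choosing the largest maximizer. The values increase, so the largest maximizers can only increase. This is the idea of Chandrasekaran [5].

**Fact 4** [12, 20]. A supermodular function on $\{0,\dots,k\}^X$ has a least maximizer. It can be found with a number of evaluations and arithmetic operations polynomial in $nk$.

**Fact 5** [10]. A concave function $[0,1]^n\to[-M,M]$ with a polynomial-time exact evaluation oracle can be maximized to additive error $\xi$ in time polynomial in the input size and $\log(M/\xi)$.

## 5. BUDGET OPTIMIZATION WITH POSITIVE CARRYOVER

This section assumes positive carryover, so Facts 1 and 3 apply with $Q=P_k$.

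**DEFINITION 2.** For $\ell\in\{0,\dots,k\}^X$ and $\lambda\ge0$, let $\pi_{\ell,\lambda}$ solve

$$\pi(x)=\max_{a\le\ell(x)}\{r_a(x)-\lambda d_a(x)+(P_a\pi)(x)\},\tag{1}$$

and define

$$F(\ell,\lambda)=\beta(\pi_{\ell,\lambda}-h)-\lambda\,\nu\cdot d_\ell .\qquad\square$$

In $F$, unresponsive users are charged at level $\ell$, while responsive users may receive any level up to $\ell$. Hence $F(\ell,\lambda)\ge L(\ell,\lambda)$. A campaign cannot separate users in this way, but we will see that the optimum does not need to.

**LEMMA 1 (SUPERMODULARITY OF PERMISSIONS).** *$F$ is supermodular in $(\ell,-\lambda)$.*

PROOF. Call a function of $z=(\ell,-\lambda)$ *good* if it is nondecreasing and supermodular. Constants are good. Nonnegative combinations and pointwise limits preserve goodness.

If $f$ is good, then so is $g=\mathbf 1[\ell(x)\ge j]\,f^+$. Clearly $g$ is nonnegative and nondecreasing. These two properties give

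$$g(z\vee z')+g(z\wedge z')\ge g(z)+g(z')$$

whenever $g(z)$ or $g(z')$ is zero. Otherwise the indicator is 1 at all four points, and the inequality follows from the one for $f$.

Run value iteration for (1) from zero, and suppose every coordinate of the current iterate $\pi$ is good. Fix $x$. By positive carryover, each function

$$b_j=\big(r_j-r_{j-1}-\lambda(d_j-d_{j-1})+(P_j-P_{j-1})\pi\big)(x)$$

is good. Set $y_{k+1}=0$ and $y_j=\mathbf 1[\ell(x)\ge j]\,(b_j+y_{j+1})^+$. All $y_j$ are good, and $y_1=\max_{0\le a\le\ell(x)}\sum_{j=1}^a b_j$. The next iterate at $x$ is $(r_0+P_0\pi)(x)+y_1$, which is good. Passing to the limit, $\pi_{\ell,\lambda}(x)$ is good.

Finally, each term $(-\lambda)\nu(x)d_{\ell(x)}(x)$ has increasing differences in its two arguments, so it is supermodular. □

Let $\ell(\lambda)$ be the least maximizer of $F(\cdot,\lambda)$.

**LEMMA 2 (NESTED MAXIMIZERS).** *If $\lambda\le\lambda'$, then $\ell(\lambda')\le\ell(\lambda)$.*

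PROOF. Write $\ell=\ell(\lambda)$ and $\ell'=\ell(\lambda')$. Lemma 1 gives

$$F(\ell\vee\ell',\lambda)+F(\ell\wedge\ell',\lambda')\ge F(\ell,\lambda)+F(\ell',\lambda').$$

Therefore $\ell\wedge\ell'$ is a maximizer at $\lambda'$. Since $\ell'$ is the least one, $\ell'\le\ell$. □

**LEMMA 3 (EXACTNESS).** *The campaign $\ell(\lambda)$ maximizes $L(\cdot,\lambda)$ over all campaigns, including randomized ones.*

PROOF. Write $\ell=\ell(\lambda)$, and let $a\le\ell$ attain the maxima in (1). Since $d_a\le d_\ell$,

$$F(a,\lambda)\ge L(a,\lambda)\ge F(\ell,\lambda).$$

Minimality gives $a=\ell$. Hence $L(\ell,\lambda)=\max F(\cdot,\lambda)$.

Now take any campaign $p$. Using quantiles, choose deterministic campaigns $\ell_\theta$, nonincreasing in $\theta\in[0,1)$, such that $\ell_\theta(x)$ has distribution $p(x)$ for uniform $\theta$. Put $\pi_\theta=\pi_{\ell_\theta,\lambda}$ and $\bar\pi=\int_0^1\pi_\theta\,d\theta$. By (1),

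$$\pi_\theta\ge r_{\ell_\theta}-\lambda d_{\ell_\theta}+P_{\ell_\theta}\pi_\theta .$$

Both $P_{\ell_\theta}(x,y)$ and $\pi_\theta(y)$ are nonincreasing in $\theta$. Chebyshev's integral inequality therefore gives $\bar\pi\ge r_p-\lambda d_p+P_p\bar\pi$. By Fact 1, $\bar\pi\ge(I-P_p)^{-1}(r_p-\lambda d_p)$. Thus

$$L(p,\lambda)\le\int_0^1F(\ell_\theta,\lambda)\,d\theta\le L(\ell,\lambda).\qquad\square$$

### 5.1 The Chain Algorithm

**Algorithm 1.** Start with the chain $0\le\ell(0)$ and call Refine$(0,\ell(0))$.

Refine$(a,b)$:

1. If $D(a)=D(b)$, return.
2. Set $\lambda=(R(b)-R(a))/(D(b)-D(a))$ and compute $c=\ell(\lambda)$.
3. If $L(c,\lambda)>L(a,\lambda)$, insert $c$ between $a$ and $b$, then call Refine$(a,c)$ and Refine$(c,b)$.

We also compare the result with *periodic schedules*. Suppose traffic is the same in every time step, and a responsive user makes one search per step. A schedule of period $T$ uses campaign $p_t$ at times congruent to $t$ modulo $T$. Its lift and cost are averages per step.

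**THEOREM 1 (EXACT ALGORITHM).** *Assume one responsive segment with positive carryover and arbitrary unresponsive traffic. Using a number of arithmetic operations polynomial in $nk$, Algorithm 1 finds a chain of at most $nk+1$ deterministic campaigns. For every $V\ge0$, either one member of the chain or a lottery between two consecutive members attains $\mathrm{OPT}(V)$. With stationary traffic, no lottery over periodic schedules does better.*

PROOF. By positive carryover, $R$ and $D$ are nondecreasing in $\ell$, so the price in step 2 is nonnegative.

In every call, $b=\ell(\lambda_1)$ for some $\lambda_1$, and either $a=0$ or $a=\ell(\lambda_2)$ for some $\lambda_2$. If step 2 is reached, the function $L(b,\cdot)-L(a,\cdot)$ is strictly decreasing and vanishes at $\lambda$. By Lemma 3, $\lambda_1\le\lambda$, and $\lambda\le\lambda_2$ when $\lambda_2$ is defined. Lemma 2 gives $a\le c\le b$. An inserted campaign is strictly better than both $a$ and $b$ at $\lambda$, so it differs from both.

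The algorithm therefore maintains a chain, which has at most $nk+1$ members. There are $O(nk)$ calls, each polynomial by Lemma 1 and Facts 3 and 4.

If $V\ge D(\ell(0))$, then $\ell(0)$ is optimal by Lemma 3 at price zero. Otherwise there are consecutive members with $D(a)\le V<D(b)$. Their call inserted nothing, so both maximize $L(\cdot,\lambda)$ at a common price. The mixture of cost $V$ attains the bound in Fact 2.

A schedule of period $T$ is a campaign on the keyword set $X\times\mathbb Z_T$. Here every transition advances time by one, and the traffic at $(x,t)$ is given by $\beta(x)/T$ and $\nu(x)/T$. This instance has positive carryover and is invariant under time shifts. Its least maximizer is unique, so it is also invariant under shifts. By Lemma 3, a constant schedule maximizes the Lagrangian at every price. The same bound from Fact 2 therefore applies to schedules. □

## 6. BUDGET OPTIMIZATION WITH EARLY CONVERSIONS

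We now take $k=1$ and assume only no diversion. A campaign is a vector $p\in[0,1]^X$. Write $P=P_0$, $r=r_0$, $d=d_1$, and

$$\Delta=(P_1-P)^+,\qquad\Gamma=(P-P_1)^+,\qquad e=r_1-r-\Gamma\mathbf 1\ge0 .$$

For a vector $w$ of continuation values, define

$$A(w)=e+\Delta w,\qquad B(w)=\Gamma(\mathbf 1-w).$$

Then

$$r_1+P_1w=r+Pw+A(w)+B(w).\tag{2}$$

The gain $A$ comes from users who would have left, and it increases with $w$. The gain $B$ comes from users who would have continued searching, and it decreases with $w$.

Both gains are nonnegative for $0\le w\le\mathbf 1$. So the conversion probabilities $w$ under full advertising satisfy $w\ge r_p+P_pw$ for every $p$, and full advertising maximizes conversions from every keyword. The problem is thus trivial if $R(\mathbf 1)=0$ or $D(\mathbf 1)\le V$. Otherwise, for $V>0$,

$$\mathrm{OPT}(V)\ge R_0:=R(\mathbf 1)\,V/D(\mathbf 1)>0.\tag{3}$$

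Let $Q=P+\Delta$. Taking $w=\mathbf 1$ in (2) gives

$$r+e+Q\mathbf 1\le\mathbf 1.\tag{4}$$

For now, assume that $Q$ has spectral radius below 1. The proof of Theorem 2 removes this assumption.

### 6.1 A Concave Relaxation

Fix a price $\mu\ge0$ and put $q=B(h)$. Define $\gamma(x)=(1-\mu d(x)/q(x))^+$ if $q(x)>0$, and $\gamma(x)=0$ otherwise. Then

$$(b-\mu d)^+\le\gamma b\qquad\text{whenever }0\le b\le q.\tag{5}$$

**DEFINITION 3.** For a bounded function $\Psi:[0,1]\times[0,1]^X\to\mathbb R^X$, let

$$
\begin{aligned}
(\mathcal T\Psi)_x(m,s)={}&m\,r(x)+(P\Psi(m,s))_x\\
&+\sup_{0\le u\le\min(m,s(x))}\Big\{u\,(e-\mu d)(x)+(\Delta\Psi(u,s))_x\Big\}\\
&+\gamma(x)\min\Big\{\big(\Gamma(m\mathbf 1-\Psi(m,s))\big)_x,\ q(x)s(x)\Big\}.\qquad\square
\end{aligned}
$$

Informally, $s(x)$ is the overall probability of buying $x$, and $m$ is the probability, over the advertiser's choices, that the user is still present. The second line passes at most $\min(m,s(x))$ of this probability along a carryover transition. The third line limits early conversions both by the remaining demand and by the advertising bought.

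**LEMMA 4 (CONCAVITY).** *Fact 1 applies to $\mathcal T$. Each coordinate of its fixed point is jointly concave in $(m,s)$.*

PROOF. The first and third lines together are a minimum of two affine expressions in $m$, $s$ and $\Psi(m,s)$. Their coefficients on $\Psi$ are $P(x,\cdot)-\gamma(x)\Gamma(x,\cdot)$ and $P(x,\cdot)$. Both lie between $0$ and $P(x,\cdot)$. The second line has coefficients $\Delta(x,\cdot)\ge0$. So Fact 1 applies with $Q=P+\Delta$.

If $\Psi$ is concave, that minimum is concave. The second line maximizes a concave function of $(u,m,s)$ over $u$, subject to jointly convex constraints, so it is concave too. Iterating from zero proves the claim. □

From now on, $\Psi$ denotes the fixed point. Define the concave function

$$\Phi(s)=\beta\big(\Psi(1,s)-h\big)-2\mu\sum_x\nu(x)d(x)s(x).$$

**LEMMA 5 (UPPER BOUND).** *Every campaign $p$ satisfies $L(p,2\mu)\le\Phi(p)$.*

PROOF. Let $\pi$ solve

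$$\pi=r+P\pi+p\,\big(A(\pi)+B(\pi)-2\mu d\big)^+.\tag{6}$$

By (2), this is the Bellman equation for choosing, at each keyword, between following $p$ and showing no ad. Hence

$$h\le\pi\le\mathbf 1,\qquad\pi\ge(I-P_p)^{-1}(r_p-2\mu d_p).$$

In particular, $0\le B(\pi)\le q$. By (5),

$$\big(A(\pi)+B(\pi)-2\mu d\big)^+\le\big(A(\pi)-\mu d\big)^++\gamma B(\pi).$$

Fix $s=p$ and apply $\mathcal T$ to the function $m\mapsto m\pi$. The result is

$$m(r+P\pi)+\min(m,p)\big(A(\pi)-\mu d\big)^++\gamma\min\{mB(\pi),qp\}.$$

We have $\min(m,p)\ge mp$ and $\min\{mB(\pi),qp\}\ge mpB(\pi)$. So the result is at least $m\pi$. Fact 1 gives $\pi\le\Psi(1,p)$, which proves the lemma. □

### 6.2 The Sweep Algorithm

For sets $K,J\subseteq X$, let $W_{K,J}$ solve

$$W=r+PW+\mathbf 1_K\big(A(W)-\mu d\big)^++\mathbf 1_J\,\gamma B(W).\tag{7}$$

This equation has the form of Fact 3, with $M_0=P-\operatorname{diag}(\mathbf 1_J\gamma)\Gamma$ and $M_1=M_0+\Delta$.

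The right side of (7) is at least $h$ at $W=h$. By (4), it is at most $\mathbf 1$ at $W=\mathbf 1$. Consequently

$$h\le W_{K,J}\le\mathbf 1,\qquad 0\le B(W_{K,J})\le q.$$

On this range the right side increases with $K$ and $J$. By Fact 1, so does $W_{K,J}$.

**Algorithm 2.** Given $s$, set $\theta=0$ and give each keyword the allowance $b(x)=q(x)s(x)$. While $\theta<1$, run one phase:

1. Set $K=\{x:s(x)>\theta\}$ and $J=\{x:\gamma(x)>0,\ b(x)>0\}$. Compute $W=W_{K,J}$.
2. Define the campaign
$$p(x)=\begin{cases}1&\text{if }x\in K\text{ and }A(W)(x)>\mu d(x),\\ B(W)(x)/q(x)&\text{otherwise, if }x\in J,\\ 0&\text{otherwise.}\end{cases}$$
3. Increase $\theta$, decreasing $b(x)$ at rate $B(W)(x)$ for each $x\in J$. Stop when $\theta=1$, when $\theta$ reaches $s(x)$ for some $x\in K$, or when an allowance in $J$ reaches zero.

Output the lottery that gives each phase's campaign a probability equal to the length of the phase.

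Write $W_\theta$ and $p_\theta$ for the vectors in use at time $\theta$.

**LEMMA 6 (EVALUATION).** *Algorithm 2 has at most $2n+1$ phases and runs in polynomial time. It satisfies $\Psi(m,s)=\int_0^mW_\theta\,d\theta$ for all $m\in[0,1]$.*

PROOF. Every phase except the last removes an element from $K$ or $J$. This bounds the number of phases and shows that $W_\theta$ is nonincreasing.

Each $W_{K,J}$ solves a linear system formed from the instance and $\mu$, so it has polynomial bit length. The conditions that end the phases form a nonsingular triangular system in the phase lengths, with coefficients of polynomial bit length. The lengths therefore have polynomial bit length as well. Fact 3 gives the running time.

Put $U(m)=\int_0^mW_\theta\,d\theta$, and integrate (7) at coordinate $x$. Since $A(W_\theta)$ is nonincreasing,

$$\int_0^{\min(m,s(x))}\big(A(W_\theta)-\mu d\big)^+(x)\,d\theta=\max_{0\le u\le\min(m,s(x))}\big\{u(e-\mu d)(x)+(\Delta U(u))(x)\big\}.$$

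If $\gamma(x)>0$, then $x$ belongs to $J$ exactly while the integral of $B(W_\theta)(x)$ is below $q(x)s(x)$. So the last term of (7) integrates to

$$\gamma(x)\min\big\{(\Gamma(m\mathbf 1-U(m)))(x),\ q(x)s(x)\big\}.$$

This also holds if $\gamma(x)=0$. Thus $U$ is a fixed point of $\mathcal T$ for the given $s$, and uniqueness completes the proof. □

**LEMMA 7 (ROUNDING).** *The lottery $\sigma$ returned by Algorithm 2 satisfies $2R(\sigma)-\mu D(\sigma)\ge\Phi(s)$.*

PROOF. Fix a phase and put $w=(W+h)/2$. We claim that

$$w\le r+Pw+p\,\big(A(w)+B(w)-\tfrac\mu2d\big).\tag{8}$$

Since $h=r+Ph$ and $A,B$ are affine, (7) shows that (8) is equivalent to

$$\mathbf 1_K\big(A(W)-\mu d\big)^++\mathbf 1_J\gamma B(W)\ \le\ p\,\big(A(W)+A(h)+B(W)+q-\mu d\big).$$

The vectors $A(W)$, $A(h)$, $B(W)$ and $q$ are nonnegative. At each keyword, consider the three cases in the definition of $p$.

- In the first case, the left side is at most $A(W)-\mu d+B(W)$, and $p=1$.
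- In the second, the left side is $\gamma B(W)$. The right side is at least $(B(W)/q)(q-\mu d)=\gamma B(W)$.
- In the third, both sides are zero.

This proves (8). By (2) and Fact 1,

$$(I-P_p)^{-1}\big(r_p-\tfrac\mu2d_p\big)\ge\tfrac12(W+h).$$

Next we bound how much of each keyword is bought. The first case lasts for a total time of at most $s(x)$. The second contributes at most $s(x)$ to $\int_0^1p_\theta(x)\,d\theta$, because the initial allowance is $q(x)s(x)$. Hence $\int_0^1p_\theta\,d\theta\le2s$.

Averaging over phases and applying Lemma 6 gives

$$R(\sigma)-\tfrac\mu2D(\sigma)\ge\tfrac12\beta\big(\Psi(1,s)-h\big)-\mu\sum_x\nu(x)d(x)s(x)=\tfrac12\Phi(s).\qquad\square$$

**THEOREM 2 (CONSTANT-FACTOR ALGORITHM).** *Assume on/off advertising, one responsive segment with no diversion, and arbitrary unresponsive traffic. Given rational data, $V>0$ and $\varepsilon\in(0,1)$, one can find a lottery over at most $4n+3$ campaigns with cost at most $V$ and lift at least $\frac{1-\varepsilon}4\mathrm{OPT}(V)$. The running time is polynomial in the input size and $\log(1/\varepsilon)$.*

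PROOF. Set $\xi=\varepsilon R_0/3$, with $R_0$ from (3). For any $\mu$, we have $|\Phi|\le1+2\mu\,\nu\cdot d$. By Lemmas 4 and 6 and Fact 5, we can maximize $\Phi$ to within $\xi$. Let $\sigma_\mu$ be the lottery obtained by rounding the result. Lemmas 5 and 7 give

$$2R(\sigma_\mu)-\mu D(\sigma_\mu)\ge\sup_pL(p,2\mu)-\xi.\tag{9}$$

By Fact 2,

$$2R(\sigma_\mu)\ge\mathrm{OPT}(V)-\xi+\mu\big(D(\sigma_\mu)-2V\big).\tag{10}$$

We first find a lottery $\sigma$ with $D(\sigma)\le2V$ and $2R(\sigma)\ge\mathrm{OPT}(V)-3\xi$. If $D(\sigma_0)\le2V$, take $\sigma_0$.

Otherwise, note that the right side of (9) is at least $-1$ and that $R\le1$. At $\mu=2/V$ this gives $D(\sigma_\mu)\le3V/2$. Bisection therefore finds prices $\mu_1<\mu_2\le\mu_1+\xi/V$ whose lotteries have costs $D_1>2V\ge D_2$. Mix these lotteries with weights $t_1,t_2$ so that the cost is $2V$. Then

$$\sum_it_i\mu_i(D_i-2V)=(\mu_2-\mu_1)\,t_2\,(D_2-2V)\ge-2\xi,$$

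and (10) gives the required lift.

Run $\sigma$ with probability $1/2$, and otherwise do not advertise. The cost is at most $V$, and the lift is at least $(\mathrm{OPT}(V)-3\xi)/4\ge(1-\varepsilon)\mathrm{OPT}(V)/4$. At most $2(2n+1)+1$ campaigns are used.

It remains to treat the case where $Q$ has spectral radius 1. Multiply all transition and conversion probabilities by $1-\zeta$. This preserves no diversion and, by (4), brings the spectral radius below 1. Let $H$ bound the expected journey length over all campaigns and starting keywords. A deterministic campaign attains the maximum, so by Cramer's rule we can take $\log H$ polynomial in the input size.

The change alters every lift by at most $\zeta H$. It lowers every cost, by at most $\zeta H^2\max_xd(x)$. Choose $\zeta$, of polynomial bit length, so that these errors are at most $\varepsilon R_0/20$ and $\varepsilon V/4$. Solve the altered instance with accuracy $\varepsilon/4$, and run its lottery with probability $1/(1+\varepsilon/4)$. The true cost is at most $V$. The true lift is at least $\frac{1-\varepsilon/2}{4(1+\varepsilon/4)}\mathrm{OPT}(V)$, which suffices. □

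## 7. LIMITS OF TRACTABILITY

We now show that neither theorem extends much further. With several responsive segments, all of them see the same campaign, and their lifts and costs are added. We leave user masses unnormalized, since scaling them together with $\nu$ and $V$ changes no ratio.

**THEOREM 3 (HARDNESS).** *Consider lotteries over on/off campaigns, as in Definition 1.*

*(a) With one responsive segment satisfying no diversion, together with unresponsive traffic, there is no polynomial-time approximation scheme unless P = NP.*

*(b) With two responsive segments, each having positive carryover, it is NP-hard to approximate $\mathrm{OPT}$ within $n^{1-\delta}$ for any fixed $\delta>0$. This holds even if journeys have at most three searches and the segments differ only in size and in a scalar responsiveness.*

*(c) With one responsive segment that may be diverted, together with unresponsive traffic, an algorithm that finds an $\alpha$-approximate lottery gives an $O(\alpha^3)$-approximation for Densest $k$-Subgraph. This holds even if advertising never lowers a conversion probability.*

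PROOF. **(a)** Take a cubic graph on $N$ vertices, with one keyword per vertex. Each keyword has one unit of entering responsive users, and $\nu=d=1$. An ad converts with certainty. Without an ad, the user moves to each neighbor with probability $\eta/3$ and otherwise leaves. No diversion holds.

Every ad shown to a responsive user produces a conversion, so $D(p)=R(p)+\sum_xp(x)$. Separating the first two searches from the rest gives

$$2R(p)-D(p)=\frac\eta3\sum_{(x,y)}(1-p(x))p(y)+E(p),\qquad0\le E(p)\le\eta^2N,$$

where the sum ranges over ordered adjacent pairs. That sum is the expected size of a random cut, and its maximum over $p$ is the size of a maximum cut.

Since $D\le2N$, the quantity $\max_{V\in\{1,\dots,2N\}}(2\,\mathrm{OPT}(V)-V)$ is within 1 of $\max_p(2R(p)-D(p))$. Also $\mathrm{OPT}(V)\le N$. A $(1-\eta^2)$-approximation at these budgets would thus determine the maximum cut to within $9\eta N+3/\eta$. The maximum cut is at least $3N/4$. For a small constant $\eta$, this contradicts the APX-hardness of Max-Cut on cubic graphs [1].

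**(b)** Take a graph with $N$ vertices and independence number $i$. Each vertex $v$ has three keywords $g_v,o_v,t_v$. Ads at $t_v$ cost 1, and the others are free. A user who sees no ad leaves. When shown ads, a user of the first segment behaves as follows:

- From $g_v$, the user moves to $o_v$ with probability $1/N$, and to $t_u$ with probability $1/N$ for each neighbor $u$.
- From $o_v$, the user moves to $t_v$.
- At $t_v$, the user converts.

For the second segment, all these probabilities are multiplied by $\zeta=1/(4N^3)$. The two segments enter at each $g_v$ with masses $1$ and $\zeta^{-2}$. The budget is 2.

No journey repeats a keyword, so a randomized campaign is equivalent to a lottery over keyword sets. Call a set *conflicted* if it contains $g_u$ and $t_v$ for adjacent $u,v$.

In an unconflicted set, the vertices whose three keywords are all present form an independent set, say of size $j$. The lift is $(1+\zeta)j/N$ and the cost is $2j/N\le2$. Every independent set arises in this way.

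A conflicted set costs at least $\zeta^{-2}\cdot\zeta/N=4N^2$. Its lift is at most $2N$, because every conversion takes at least two responses. In a feasible lottery, conflicted sets therefore contribute lift at most $1/N$. Hence

$$i/N\le\mathrm{OPT}(2)\le(2i+1)/N\le3i/N.$$

The claim follows from the NP-hardness of approximating $i$ within $N^{1-\delta}$ for every $\delta>0$ [11, 23].

**(c)** Take a graph with $m$ edges and no isolated vertices. Let $\tau$ be the largest number of edges spanned by $\kappa\ge2$ vertices. We try all possible values of $\tau$. The keywords are an entry $a$, a hub $z$, and two copies $v,v'$ of each vertex. One unit of responsive users enters at $a$.

- At $a$, an ad leads to $z$. Without an ad, the user leaves.
- At $z$, ads are free and have no effect. The user leaves with probability $\tau/(m+\tau)$, and otherwise moves to a vertex $v$ chosen in proportion to degree.
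- At $v$, an ad leads to $u'$ for a uniform neighbor $u$. At $u'$, an ad converts. At either keyword, a user who sees no ad returns to $z$.

Put $f(p)=\frac12\sum_{(v,u)}p(v)p(u')$, summing over ordered adjacent pairs. Each trip from the hub converts with probability $f(p)/m$, so

$$R(p)=p(a)\,\frac{f(p)}{\tau+f(p)} .$$

Conversion probabilities from all keywords are nondecreasing in $p$.

Let every ad outside $z$ cost $\zeta=1/(2m+1)$, so that responsive users cost at most 1 in total. Set $\nu(a)=\kappa/\zeta$ and $\nu(v)=\nu(v')=1/\zeta$. Buying $a$ and both copies of an optimal vertex set gives lift $1/2$ at cost at most $4\kappa$.

An $\alpha$-approximate lottery for budget $4\kappa$ must therefore contain a campaign with $R(p)>0$ and $D(p)\le8\alpha\kappa R(p)$. Since $D(p)\ge\kappa p(a)+\sum_v(p(v)+p(v'))$, this campaign satisfies

$$\sum_v\big(p(v)+p(v')\big)\le8\alpha\kappa,\qquad f(p)\ge\tau/(8\alpha).$$

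Set $y_v=\max\{p(v),p(v')\}/(8\alpha)$. Then $\sum_vy_v\le\kappa$, and the sum of $y_uy_v$ over edges is at least $\tau/(8\alpha)^3$.

Make $\kappa$ independent draws, each selecting $v$ with probability $y_v/\kappa$ and selecting nothing with the remaining probability. Splitting the draws into two halves shows that an edge $uv$ is spanned with probability at least $y_uy_v/16$. The method of conditional expectations then finds at most $\kappa$ vertices spanning $\Omega(\tau/\alpha^3)$ edges. □

Under the Exponential Time Hypothesis [13], Densest $k$-Subgraph has no polynomial-time constant-factor approximation [17]. So under that hypothesis, Theorem 2 fails without the no-diversion condition.

## 8. CONCLUSIONS

Nested optimal campaigns do not require a homogeneous population. Under positive carryover, they survive any amount of unresponsive traffic and can be computed exactly. If on/off ads also convert users early, a constant fraction of the optimal lift remains attainable. Under standard complexity assumptions, neither a second responsive segment nor diversion between keywords permits a constant factor.

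These results assume a known model and an expected budget, and we have not evaluated the algorithms on campaign data. It remains open to find the best constant in Theorem 2, to extend that theorem to several advertising levels, and to estimate the model from keyword-level experiments alone.
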